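# An iterative algorithm with additive cost for the structured solutions of matrix equation $AXB=C$

Claude

*Autonomous unpublished manuscript*

**Abstract** Conjugate gradient type algorithms for $AXB=C$ over a subspace of matrices, such as the generalized centro-symmetric matrices, can need a number of steps proportional to the product of a left and a right condition number. We construct an algorithm in which the two costs add. Let $\alpha,\beta,\gamma$ be given joint bounds on the sensitivity of the solution to errors in $AX$, $XB$ and $X$ (Definition 1.1). In exact arithmetic, the algorithm finds the solution of a consistent equation nearest to a given matrix, with relative error $\varepsilon$, by $O(\alpha L)$ left products, $O(\beta L)$ right products and $O(\gamma L)$ projections onto the subspace, where $L=\ln(18\gamma/\varepsilon)$. For $\gamma\ge96$ and $\varepsilon\le\gamma^{-2}$, each count has the optimal worst-case order among methods built from these operations and linear combinations. As a consequence, an equation $\sum_iG_iVH_i=C$ with any fixed number of terms, whose symmetric coefficients have spectra in $[a^{-2},1]$ and $[b^{-2},1]$, is solved by $O((a+b)\ln(2ab/\varepsilon))$ multiplications. The conjugate gradient bound is proportional to $ab$.

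**Keywords** Matrix equation · Generalized centro-symmetric solution · Least-norm solution · Optimal approximation · Iteration complexity

## 1 Introduction

We begin with notation. The space $R^{m\times n}$ of real $m\times n$ matrices carries the inner product $\langle X,Y\rangle=tr(Y^TX)$ and the Frobenius norm $\|\cdot\|$. For tuples of matrices, the inner products of the components are added. We write $\|A\|_2$ for the spectral norm, $A^+$ for the Moore–Penrose inverse, and $A_o$ for the matrix obtained from $A$ by replacing its nonzero singular values by 1. A star denotes the adjoint of a linear map, $\preceq$ is the positive semidefinite order, and $T_r$ is the Chebyshev polynomial of degree $r$.

Let $S$ be a subspace of $R^{n\times q}$ and $\Pi$ the orthogonal projection onto it. The basic example is the space of generalized centro-symmetric matrices
$$CSR_P^{n\times n}=\{X:PXP=X\},\qquad P=P^T=P^{-1},$$
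for which $\Pi X=(X+PXP)/2$. Symmetric, bisymmetric and Toeplitz matrices are other examples. We study the following problems.

**Problem I** Given $A\in R^{m\times n}$, $B\in R^{q\times p}$ and $C\in R^{m\times p}$, find $X\in S$ with
$$AXB=C.\tag{1}$$

**Problem II** If Problem I is consistent, find its solution $\hat X$ nearest to a given $X_0\in R^{n\times q}$.

We scale the equation so that $\|A\|_2,\|B\|_2\le1$. Three operations are counted: a *left product* by $A$ or $A^T$, a *right product* by $B$ or $B^T$, and a *projection* $\Pi$. No factorization is available, as is usual for large sparse or implicitly given coefficients. Arithmetic is exact, except in Remark 2.

Put $N=\{X\in S:AXB=0\}$, assume $N\ne S$, and let $d(X)$ be the distance from $X$ to $N$. Denote by $\kappa,\alpha_0,\beta_0,\gamma_0$ the least constants such that, on $S$,
$$d(X)\le\kappa\|AXB\|,\quad d(X)\le\alpha_0\|AXB_o\|,\quad d(X)\le\beta_0\|A_oXB\|,\quad d(X)\le\gamma_0\|A_oXB_o\|.$$
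They measure the conditioning of (1) after none, one or both of the coefficients have been orthonormalized. Both $\alpha_0$ and $\beta_0$ lie between $\gamma_0\ge1$ and $\kappa$. For coefficients of arbitrary rank we need a joint version of these bounds.

**Definition 1.1** A triple $(\alpha,\beta,\gamma)$ with $\min\{\alpha,\beta\}\ge\gamma\ge1$ is *admissible* if
$$d(X)^2\le\gamma^2\|E_0\|^2+\alpha^2\|E_1\|^2+\beta^2\|E_2\|^2+\alpha^2\beta^2\|E_3\|^2\tag{2}$$
whenever $X\in S$ and $AXB=AE_0B+E_1B+AE_2+E_3$.

Here $E_0,E_1,E_2,E_3$ may be read as errors in $X$, $AX$, $XB$ and $AXB$. Enlarging a triple preserves (2). If (1) is solvable in $S$ for every $C$, the best admissible triple is $(\alpha_0,\beta_0,\gamma_0)$ up to a factor 2 (Lemma 3.1).

For special structures, equation (1) has been solved by matrix decompositions; see, e.g., [3, 4]. Peng, Hu and Zhang [2] gave a finite iteration for symmetric $X$, and Liang, You and Dai [1] gave one for $CSR_P^{n\times n}$. The latter is Craig's method [5] for the map $X\mapsto AXB$, so it takes $O(\kappa\ln(1/\varepsilon))$ steps. Dereziński, Epperly and Meyer [7] proved that this order is optimal for a general linear map accessed as a black box.

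Much work goes beyond the black box by using Kronecker structure; see Voet [9], Palitta, Iannacito and Simoncini [10], and the survey [8]. Preconditioning (1) by $AA^T$ and $B^TB$ reduces $\kappa$ to $\gamma_0$. Without factorizations, every step then contains inner iterations, and the cost is $\gamma_0(\|A^+\|_2+\|B^+\|_2)$ up to logarithms. For positive definite equations with two terms, the ADI method [11] with inner conjugate gradient solves does give an additive cost, with extra logarithmic factors. That argument is special to two terms.

The two general bounds above can both be of order $\alpha_0\beta_0$. We show that this product is avoidable for every subspace $S$. Given an admissible triple, Problem II can be solved with $\alpha$ left products, $\beta$ right products and $\gamma$ projections, up to a constant and one logarithmic factor. We know of no earlier additive bound for general $S$, or for positive definite equations with three or more terms.

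The idea is to replace (1) by an equivalent system in which no term contains both $A$ and $B$. Its ingredients are classical: the Koszul complex of commuting operators [14], the scaled augmented system [15], the stability conditions of mixed methods [16], and polynomial preconditioning [17]. Separate counts for different operations have been obtained for other problems in optimization by Lan [12] and by Kovalev, Gasnikov and Malinovsky [13].

Section 2 presents and analyzes the algorithm. Section 3 solves Problem II and supplies admissible triples. Section 4 treats positive definite multiterm equations and full-rank least-squares problems with symmetry. Section 5 gives two examples, which yield lower bounds for the classes of methods defined there.

## 2 A lifted iterative method for Problem I

Fix $\alpha,\beta,\gamma$ with $\min\{\alpha,\beta\}\ge\gamma\ge1$, and put $\theta=1/(8\gamma)$. Let $r$ and $s$ be the least odd integers with $r\ge\alpha/\gamma$ and $s\ge\beta/\gamma$. Define an odd polynomial of degree $2r-1$ by
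$$w_r(x)=x\,\varphi_r(x^2)=\frac{\int_0^x(T_r(t)/t)^2\,dt}{\int_0^1(T_r(t)/t)^2\,dt},$$
and set
$$\Phi=\varphi_r(AA^T),\quad\Psi=\varphi_s(B^TB),\quad\tilde A=\Phi A,\quad\tilde B=B\Psi,\quad\tilde C=\Phi C\Psi.$$
The matrices $\tilde A,\tilde B$ are never formed. A multiplication by $\tilde A$ or $\tilde A^T$ takes $2r-1$ left products, and one by $\tilde B$ or $\tilde B^T$ takes $2s-1$ right products. If $\alpha=\beta=\gamma$, then $\tilde A=A$ and $\tilde B=B$.

We introduce auxiliary unknowns
$$U=(U_0,U_1,U_2)\in R^{n\times q}\times R^{m\times q}\times R^{n\times p},\qquad Y=(Y_1,Y_2,Y_3)\in R^{m\times q}\times R^{n\times p}\times R^{m\times p},$$
and the linear maps
$$\begin{aligned}
\mathcal DU&=(\tilde AU_0+\theta U_1,\ \ \theta U_2-U_0\tilde B,\ \ -U_1\tilde B-\tilde AU_2),\\
\mathcal D^*Y&=(\tilde A^TY_1-Y_2\tilde B^T,\ \ \theta Y_1-Y_3\tilde B^T,\ \ \theta Y_2-\tilde A^TY_3),\\
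\mathcal JY&=Y_1\tilde B+\tilde AY_2+\theta Y_3,\\
\mathcal K(X,U)&=(\tilde AX,0,0)+\mathcal DU\qquad(X\in S).
\end{aligned}$$
Direct substitution gives
$$\mathcal J\mathcal D=0,\qquad\mathcal J\mathcal K(X,U)=\tilde AX\tilde B.\tag{3}$$
On the space of all $Z=(X,U,Y)$ with $X\in S$, define the self-adjoint map
$$\mathcal TZ=\big(\theta X+\Pi(\tilde A^TY_1),\ \ \mathcal D^*Y,\ \ \mathcal K(X,U)\big).$$
Let $c=(0,0,\tilde C/\theta)$ and $F=(0,0,c)$. We apply the recurrence of [1, 5] to the *lifted equation* $\mathcal TZ=F$.

**Algorithm 2.1**

*Step 1:* Input $A,B,C,\Pi$ and $\alpha,\beta,\gamma$, and compute $F$.

*Step 2:* Set $Z_1=0$, $R_1=F$, $Q_1=\mathcal TR_1$ and $k=1$.

*Step 3:* If $R_k=0$ or $Q_k=0$, stop. Otherwise compute
$$Z_{k+1}=Z_k+\frac{\|R_k\|^2}{\|Q_k\|^2}Q_k.$$

*Step 4:* Compute
$$R_{k+1}=R_k-\frac{\|R_k\|^2}{\|Q_k\|^2}\mathcal TQ_k,\qquad Q_{k+1}=\mathcal TR_{k+1}+\frac{\|R_{k+1}\|^2}{\|R_k\|^2}Q_k.$$
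Increase $k$ by 1 and return to Step 3.

The approximate solution $X_k\in S$ is the first component of $Z_k$. After a stop, the sequence is regarded as constant.

**Lemma 2.1** *The matrices $\Phi,\Psi$ are invertible, and $\|\tilde A\|_2,\|\tilde B\|_2\le1$. If $(\alpha,\beta,\gamma)$ is admissible, then*
$$d(X)\le\theta^{-1}\|\mathcal K(X,U)\|\quad\text{for all }X\in S\text{ and all }U.\tag{4}$$

*Proof* Since $r$ is odd, $|T_r(\sin u)|=|\sin ru|$. Hence $|T_r(t)|\le\min\{1,rt\}$ on $[0,1]$, and the denominator of $w_r$ is at most $2r$. For $0\le t\le1/r$ we have $rt\le r\arcsin t\le\pi/2$, so $|T_r(t)|\ge2rt/\pi$. As $2/\pi^2>1/5$, we obtain
$$\tfrac15\min\{1,rx\}\le w_r(x)\le1\qquad(0\le x\le1).\tag{5}$$
In particular $\varphi_r\ge1/5$ on $[0,1]$. This proves the first assertion.

Let $\Omega$ be the spectral projector of $AA^T$ for the eigenvalues greater than $r^{-2}$. Put $\Phi_1=A^+\Phi^{-1}\Omega$ and $\Phi_2=\Phi^{-1}(I-\Omega)$. By (5), $\|\Phi_1y\|\le5\|\Omega y\|$ and $r\|\Phi_2y\|\le5\|(I-\Omega)y\|$ for every vector $y$. With the same construction for $B^T$, we have
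$$\Phi^{-1}=A\Phi_1+\Phi_2,\quad\Psi^{-1}=\Psi_1B+\Psi_2,\quad\left\|\begin{pmatrix}\Phi_1\\r\Phi_2\end{pmatrix}\right\|_2\le5,\quad\|(\Psi_1,\ s\Psi_2)\|_2\le5.$$

Write $\mathcal K(X,U)=W=(W_1,W_2,W_3)$. By (3),
$$AXB=\Phi^{-1}W_1B+AW_2\Psi^{-1}+\theta\Phi^{-1}W_3\Psi^{-1}.$$
This is a representation as in Definition 1.1, in which $(E_0,E_1,E_2,E_3)$ is the sum of the three tuples
$$(\Phi_1W_1,\Phi_2W_1,0,0),\qquad(W_2\Psi_1,0,W_2\Psi_2,0),$$
$$\theta\,(\Phi_1W_3\Psi_1,\ \Phi_2W_3\Psi_1,\ \Phi_1W_3\Psi_2,\ \Phi_2W_3\Psi_2).$$
Measure them in the norm whose square is the right side of (2). Since $\alpha\le r\gamma$, $\beta\le s\gamma$ and $\gamma\ge1$, their norms are at most $5\gamma\|W_1\|$, $5\gamma\|W_2\|$ and $25\theta\gamma^2\|W_3\|$. Therefore
$$d(X)\le\gamma\sqrt{25+25+(25/8)^2}\,\|W\|\le8\gamma\|W\|.\qquad\square$$

**Lemma 2.2** *We have $\operatorname{ran}\mathcal D=\ker\mathcal J$ and $\|\mathcal T\|_2\le2$. The first components of the elements of $\ker\mathcal K$ form exactly the space $N$. If $X\in S$ and $U\perp\ker\mathcal D$, then*
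$$\|U\|^2\le\|X\|^2+\theta^{-2}\|\mathcal K(X,U)\|^2.\tag{6}$$

*Proof* Expand $\|\mathcal D^*Y\|^2+\|\mathcal JY\|^2$. All mixed terms cancel, because
$$\langle\tilde A^TY_1,Y_2\tilde B^T\rangle=\langle Y_1\tilde B,\tilde AY_2\rangle,\quad\langle Y_1,Y_3\tilde B^T\rangle=\langle Y_1\tilde B,Y_3\rangle,\quad\langle Y_2,\tilde A^TY_3\rangle=\langle\tilde AY_2,Y_3\rangle.$$
What remains is
$$\begin{aligned}\|\mathcal D^*Y\|^2+\|\mathcal JY\|^2={}&\theta^2\|Y\|^2+\|\tilde A^TY_1\|^2+\|Y_1\tilde B\|^2+\|\tilde AY_2\|^2\\&+\|Y_2\tilde B^T\|^2+\|\tilde A^TY_3\|^2+\|Y_3\tilde B^T\|^2.\end{aligned}\tag{7}$$
Thus an element of $\ker\mathcal J$ orthogonal to $\operatorname{ran}\mathcal D$ is zero. Together with (3), this gives $\operatorname{ran}\mathcal D=\ker\mathcal J$. For $X\in S$, it follows that $(\tilde AX,0,0)\in\operatorname{ran}\mathcal D$ exactly when $\tilde AX\tilde B=0$, which is the assertion on $\ker\mathcal K$.

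By (7), $\|\mathcal K\|_2^2\le1+\|\mathcal D\|_2^2\le3+\theta^2$. Hence $\|\mathcal T\|_2\le\theta+\sqrt{3+\theta^2}\le2$.

Finally, if $U\perp\ker\mathcal D$, then $U=\mathcal D^*Y$ for some $Y\in\operatorname{ran}\mathcal D=\ker\mathcal J$. With $W=\mathcal K(X,U)$,
$$\|U\|^2=\langle W,Y\rangle-\langle X,\tilde A^TY_1\rangle\le\big(\theta^{-2}\|W\|^2+\|X\|^2\big)^{1/2}\big(\theta^2\|Y\|^2+\|\tilde A^TY_1\|^2\big)^{1/2}.$$
By (7) the last factor is at most $\|U\|$, and (6) follows. □

**Lemma 2.3** *If $(\alpha,\beta,\gamma)$ is admissible, the nonzero singular values of $\mathcal K$ are at least $\theta/\sqrt3$, and the nonzero eigenvalues of $\mathcal T$ have modulus greater than $\theta/4$.*

*Proof* Let $W=\mathcal K(X,U)$. By Lemma 2.2 we may subtract an element of $\ker\mathcal K$ so that $X\perp N$ and $U\perp\ker\mathcal D$. Then (4) and (6) give $\|X\|^2+\|U\|^2\le3\theta^{-2}\|W\|^2$. This proves the first assertion.

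Suppose that $(z,Y)$, with $z=(X,U)$, is an eigenvector of $\mathcal T$ for the eigenvalue $\lambda=t\theta$, where $0<|t|\le1/4$. Then
$$\theta(X,0)+\mathcal K^*Y=\lambda z,\qquad\mathcal Kz=\lambda Y.$$
Hence $z\ne0$, the component $U=\lambda^{-1}\mathcal D^*Y$ is orthogonal to $\ker\mathcal D$, and
$$\lambda\theta(X,0)+\mathcal K^*\mathcal Kz=\lambda^2z.\tag{8}$$
Write $z=z'+z''$, with $z'=(X',U')\in\ker\mathcal K$ and $z''=(X'',U'')\perp\ker\mathcal K$. Both $U$ and $U''$ are orthogonal to $\ker\mathcal D$, so $U'$ is too, and (6) gives $\|z'\|^2\le2\|X'\|^2$.

The inner product of (8) with $z'$ yields
$$\|X'\|^2+\langle X',X''\rangle=t\|z'\|^2\le\tfrac12\|X'\|^2.$$
Therefore $\langle X',X''\rangle\le0$ and $\|X'\|\le2\|X''\|$. These imply $|\langle X,X''\rangle|\le\|X''\|^2$. The inner product of (8) with $z''$, combined with the first assertion, now gives
$$\tfrac13\|z''\|^2\le t^2\|z''\|^2-t\langle X,X''\rangle\le\tfrac5{16}\|z''\|^2.$$
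So $z''=0$. Then $X'=0$ and $z'=0$, a contradiction. □

**Lemma 2.4** *The lifted equation is consistent if and only if Problem I is. In that case the first component of each of its solutions is the least-norm solution $X^*$ of Problem I. If moreover $(\alpha,\beta,\gamma)$ is admissible, then $\|\mathcal T^+F\|\le9\gamma\|X^*\|$.*

*Proof* The lifted equation says that
$$\theta(X,0)+\mathcal K^*Y=0,\qquad\mathcal K(X,U)=c.$$
Applying $\mathcal J$ to the second relation gives $\tilde AX\tilde B=\tilde C$, which is equivalent to (1). The first relation gives $(X,0)\perp\ker\mathcal K$, that is, $X\perp N$. Thus $X=X^*$.

Conversely, suppose that $X^*$ exists. Then $U=(-X^*,0,-X^*\tilde B/\theta)$ satisfies $\mathcal K(X^*,U)=c$. Since $(X^*,0)\perp\ker\mathcal K$, some $Y$ satisfies the first relation. For an admissible triple, Lemma 2.3 lets us take $\|Y\|\le\sqrt3\|X^*\|$. This solution has squared norm at most $(5+64\gamma^2)\|X^*\|^2\le81\gamma^2\|X^*\|^2$. □

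Steps 2–4 are the conjugate gradient recurrence for $\mathcal T^2W=F$, written for $Z=\mathcal TW$. We quote its standard properties [5, 6]; compare also [1, Lemmas 2.2 and 2.3].

**Lemma 2.5** *The residuals $R_k=F-\mathcal TZ_k$ are mutually orthogonal, so the recurrence stops after finitely many steps. If $F\in\operatorname{ran}\mathcal T$, it stops with $R_k=0$, and*
$$\|Z_{k+1}-\mathcal T^+F\|\le2\Big(\frac{K-1}{K+1}\Big)^k\|\mathcal T^+F\|\qquad(k\ge1),$$
*where $K$ is the ratio of the largest to the smallest nonzero singular value of $\mathcal T$.*

**Theorem 2.1** *For every choice of the parameters, Algorithm 2.1 stops after finitely many steps. It stops with $R_k=0$ and $X_k=X^*$ if Problem I is consistent, and with $R_k\ne0$, $Q_k=0$ otherwise. If Problem I is consistent and $(\alpha,\beta,\gamma)$ is admissible, then*
$$\|X_{k+1}-X^*\|\le18\gamma\,e^{-k/(32\gamma)}\|X^*\|\qquad(k\ge0).\tag{9}$$

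*Proof* The assertions on termination follow from Lemmas 2.4 and 2.5. For an admissible triple, Lemmas 2.2 and 2.3 give $K\le8/\theta=64\gamma$. Now use $(K-1)/(K+1)\le e^{-2/K}$ and the bound in Lemma 2.4. □

*Remark 1* If no admissible triple is known, one may make successive runs with $\alpha=\beta=\gamma=2^j$, $j=0,1,\dots$, each of the length that (9) prescribes for accuracy $\varepsilon$. All outputs are accurate once $2^j$ exceeds the entries of some admissible triple. The total cost is at most a constant times that of the last run.

*Remark 2* The rate does not depend on the orthogonality of the residuals. Under the hypotheses of (9), put $\omega=\theta/4$, $\rho=(2-\omega)/(2+\omega)$ and $Z_0=Z_1=0$. Consider the stationary recurrence
$$Z_{k+1}=Z_k+\rho^2(Z_k-Z_{k-1})+4(2+\omega)^{-2}\,\mathcal T(F-\mathcal TZ_k)+\Delta_k,$$
where the $\Delta_k$ are arbitrary errors of norm at most $\eta$. Its characteristic roots have modulus $\rho$ on $\operatorname{ran}\mathcal T$, and equal $1$ and $\rho^2$ on $\ker\mathcal T$. An error is therefore amplified by at most $j+1$ in $j$ steps, and
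$$\|X_{k+1}-X^*\|\le9\gamma(2k+1)\rho^k\|X^*\|+k^2\eta.$$

## 3 The solution of Problem II and its cost

For $X\in S$ we have $\|X-X_0\|^2=\|X-\Pi X_0\|^2+\|X_0-\Pi X_0\|^2$. Hence, as in [1], $\hat X=\Pi X_0+X^*$, where $X^*$ is the least-norm solution in $S$ of
$$AXB=C-A(\Pi X_0)B.\tag{10}$$
This leads to the main result.

**Theorem 3.1** *Let $S$ be any subspace. Suppose that Problem I is consistent and $(\alpha,\beta,\gamma)$ is admissible. Let $0<\varepsilon<1$ and $L=\ln(18\gamma/\varepsilon)$. After $k=\lceil32\gamma L\rceil$ steps of Algorithm 2.1 on (10), the matrix $X=\Pi X_0+X_{k+1}\in S$ satisfies*
$$\|X-\hat X\|\le\varepsilon\|X_0-\hat X\|.\tag{11}$$
*The computation uses*
$$O(\alpha L)\text{ left products},\qquad O(\beta L)\text{ right products},\qquad O(\gamma L)\text{ projections}.$$
*It stores $O(1)$ matrices of sizes $n\times q$, $m\times q$, $n\times p$ and $m\times p$. All constants are absolute.*

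*Proof* Since $\|X^*\|\le\|X_0-\hat X\|$, inequality (11) follows from (9). Each step applies $\mathcal T$ twice. One application takes one projection, four multiplications by $\tilde A$ or $\tilde A^T$, and four by $\tilde B$ or $\tilde B^T$. The counts follow from $r\le3\alpha/\gamma$ and $s\le3\beta/\gamma$. Horner's or Clenshaw's rule evaluates the polynomials with $O(1)$ stored matrices. □

It remains to find admissible triples.

**Lemma 3.1** *Every admissible triple satisfies $\alpha\ge\alpha_0$, $\beta\ge\beta_0$ and $\gamma\ge\gamma_0$. The following triples are admissible:*

(i) $(2\kappa,2\kappa,2\kappa)$;

(ii) $(2\gamma_0\|A^+\|_2,\ 2\gamma_0\|B^+\|_2,\ 2\gamma_0)$;

(iii) $(2\alpha_0,2\beta_0,2\gamma_0)$, *provided that (1) is solvable in $S$ for every $C$.*

*Proof* For the lower bounds, apply (2) with only one nonzero term. Take in turn $E_1=AXBB^+$, $E_2=A^+AXB$ and $E_0=A^+AXBB^+$. Their norms are $\|AXB_o\|$, $\|A_oXB\|$ and $\|A_oXB_o\|$.

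Now let $X$ and the $E_i$ be as in Definition 1.1. Then $d(X)\le\kappa\sum_i\|E_i\|$. Multiplying the representation by $A^+$ and $B^+$ also gives
$$d(X)\le\gamma_0\big(\|E_0\|+\|A^+\|_2\|E_1\|+\|B^+\|_2\|E_2\|+\|A^+\|_2\|B^+\|_2\|E_3\|\big).$$
Assertions (i) and (ii) follow by the Cauchy–Schwarz inequality.

In case (iii), $A_o=(AA^T)^{-1/2}A$ and $B_o=B(B^TB)^{-1/2}$. Choose solutions $X^{(0)},\dots,X^{(3)}\in S$ of (1) for the right-hand sides $AE_0B$, $E_1B$, $AE_2$ and $E_3$. Then $AX^{(1)}B_o=E_1B_o$, so $d(X^{(1)})\le\alpha_0\|E_1\|$, and the other three are bounded in the same way. Since $X-\sum_iX^{(i)}\in N$,
$$d(X)\le\gamma_0\|E_0\|+\alpha_0\|E_1\|+\beta_0\|E_2\|+\kappa\|E_3\|.$$
It suffices to show $\kappa\le\alpha_0\beta_0$. From $\|AXB_o\|\le\|B^+\|_2\|AXB\|$ we get $\kappa\le\alpha_0\|B^+\|_2$. Moreover, every $C'\in R^{m\times p}$ equals $A_oXB$ for some $X\in S$ orthogonal to $N$. Then $\|C'B^+\|\le\|X\|\le\beta_0\|C'\|$, so $\|B^+\|_2\le\beta_0$. □

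By (i) and (ii), Theorem 3.1 contains both general bounds recalled in Section 1, up to a logarithm. In case (iii), the number of left products is, up to a logarithm, the bound for Craig's method with $B$ orthonormalized in advance. The same holds at once for the right products with $A$ orthonormalized, although neither orthonormalization is carried out.

**Corollary 3.1** *Let $P_1,\dots,P_\ell$ and $P_1',\dots,P_\ell'$ be orthogonal projectors with sums $I_n$ and $I_q$, and let $S=\{X:X=\sum_iP_iXP_i'\}$. Suppose that*
$$AP_iA^T\succeq a^{-2}I,\qquad B^TP_i'B\succeq b^{-2}I\qquad(i=1,\dots,\ell).\tag{12}$$
*Then Problem I is consistent for every $C$, and $(2a,2b,2\min\{a,b\})$ is admissible. This applies to $CSR_P^{n\times n}$, with $P_1=P_1'=(I+P)/2$ and $P_2=P_2'=(I-P)/2$.*

*Proof* By (12), $B$ has full column rank. The adjoint of $X\mapsto AXB_o$ is $V\mapsto\Pi(A^TVB_o^T)$, and
$$\|\Pi(A^TVB_o^T)\|^2=\sum_i\|P_iA^TVB_o^TP_i'\|^2\ge a^{-2}\sum_i\|VB_o^TP_i'\|^2=a^{-2}\|V\|^2.$$
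So $X\mapsto AXB_o$ is onto, as is $X\mapsto AXB$, and $\alpha_0\le a$. Likewise $\beta_0\le b$. Since $\gamma_0\le\min\{\alpha_0,\beta_0\}$, Lemma 3.1(iii) applies. □

## 4 Multiterm equations and least-squares solutions

Every equation $\sum_iA_iVB_i=C$ has the form (1), with $X=\mathrm{diag}(V,\dots,V)$, and so is covered by Theorem 3.1. For positive definite coefficients another choice of $S$ gives an explicit bound.

**Theorem 4.1** *Let $G_i\in R^{m\times m}$ and $H_i\in R^{p\times p}$ be symmetric, with $a^{-2}I\preceq G_i\preceq I$ and $b^{-2}I\preceq H_i\preceq I$ for given $a,b$. Let $0<\varepsilon<1$ and $L'=\ln(2\ell ab/\varepsilon)$. The solution of*
$$G_1VH_1+\dots+G_\ell VH_\ell=C\tag{13}$$
*can be computed with relative error $\varepsilon$ by $O(\ell^{5/2}aL')$ multiplications of an $m\times p$ matrix by some $G_i$, and $O(\ell^{5/2}bL')$ multiplications by some $H_i$. The other matrix operations are linear combinations and inner products, and $O(\ell^2)$ matrices of size $m\times p$ are stored.*

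*Proof* Let $D=\mathrm{diag}(G_i^{1/2})$ and $D'=\mathrm{diag}(H_i^{1/2})$. Put
$$J=\ell^{-1/2}(I_m,\dots,I_m),\quad J'=\ell^{-1/2}(I_p,\dots,I_p)^T,\quad A=JD,\quad B=D'J'.$$
Let $S$ consist of the block diagonal matrices with $\ell$ blocks of size $m\times p$. Then $\|A\|_2,\|B\|_2\le1$, and (12) holds with $\sqrt\ell\,a$ and $\sqrt\ell\,b$ in place of $a$ and $b$. The matrix
$$X^*=\mathrm{diag}(G_i^{1/2}VH_i^{1/2})=\ell\,\Pi(A^TVB^T)$$
solves $AXB=C/\ell$ and is orthogonal to $N$, so it is the least-norm solution. Apply Theorem 3.1 and Corollary 3.1 with $X_0=0$ and accuracy $\varepsilon/(ab\sqrt\ell)$.

The square roots need not be computed. Represent $X$ and $U_0$ in the form $DMD'$, the matrices $U_1,Y_1$ in the form $MD'$, and $U_2,Y_2$ in the form $DM$. Store only the factors $M$, and treat the residuals, directions and intermediate products in the same way. The identities
$$A(DM)=JD^2M,\qquad A^TM=D(J^TM),\qquad\Pi(DMD')=D(\Pi M)D',$$
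and their analogues for $B$, show that these forms are preserved. Inner products also involve only $D^2$ and $D'^2$. Each left product thus costs $O(\ell^2)$ multiplications by the $G_i$, each right product costs $O(\ell^2)$ by the $H_i$, and each inner product costs $O(\ell^2)$ of both kinds. This gives the stated counts.

The first block of the output $X$ is $G_1^{1/2}V_1H_1^{1/2}$ with $V_1$ stored. Finally, $\|X^*\|\le\sqrt\ell\,\|V\|$, so $\|V_1-V\|\le ab\|X-X^*\|\le\varepsilon\|V\|$. □

No commutativity is assumed among the $G_i$ or among the $H_i$. For sparse coefficients of order $n$ with $O(n)$ nonzero entries, and fixed $\ell$, the matrix operations cost $O(n^2(a+b)L')$. The conjugate gradient bound has $n^2ab$ in place of $n^2(a+b)$.

The proof of [1, Theorem 2.2] replaces the symmetry constraint by the pair of equations $AXB=C$ and $APXPB=C$. The same device extends Theorem 4.1 to inconsistent equations.

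**Corollary 4.1** *Let $\Gamma$ be a group of fixed finite order, consisting of maps $X\mapsto O_1XO_2$ or $X\mapsto O_1X^TO_2$ with $O_1,O_2$ orthogonal. Let $S$ be its space of fixed points. If $A^TA\succeq a^{-2}I$ and $BB^T\succeq b^{-2}I$, the minimizer of $\|AXB-C\|$ over $S$ can be computed with relative error $\varepsilon$ by $O((a+b)\ln(2ab/\varepsilon))$ multiplications by $A$, $B$, the matrices defining $\Gamma$, and their transposes.*

*Proof* The function $\sum_{g\in\Gamma}\|Ag(X)B-C\|^2$ is strictly convex and invariant under $\Gamma$. Its unconstrained minimizer therefore lies in $S$, and is the required matrix. Its normal equation has the form (13). The coefficient pair is $(O_1^TA^TAO_1,\ O_2BB^TO_2^T)$ for a map of the first kind, and the same pair in reverse order for a map of the second kind. Apply Theorem 4.1 with both bounds equal to $\max\{a,b\}$. □

This covers the generalized centro-symmetric, symmetric, anti-symmetric and bisymmetric least-squares problems with $A$ of full column rank and $B$ of full row rank.

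## 5 Two extremal examples

The first example shows that the three counts in Theorem 3.1 cannot be improved, already for generalized centro-symmetric matrices. It adapts the chain constructions used for lower bounds in optimization [18].

**Definition 5.1** A *span method* starts from $X_0$ and $C$. It forms each new matrix from earlier ones by a left product, a right product, a projection, or a linear combination. The scalar coefficients may depend on the data in any way.

The algorithm of [1] and the algorithm of Theorem 3.1 are span methods.

**Theorem 5.1** *Let $\min\{\alpha,\beta\}\ge\gamma\ge96$ and $0<\varepsilon<1/120$, and put $L_0=\frac1{96}\ln\frac1{120\varepsilon}$. There is a consistent problem over some $CSR_P^{n\times n}$, with $(\alpha,\beta,\gamma)$ admissible, on which every span method that achieves (11) uses at least $\alpha L_0$ left products and at least $\gamma L_0$ projections. There is another such problem on which it uses at least $\beta L_0$ right products.*

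*Proof* **The example.** Put $h=\lfloor\alpha/\gamma\rfloor$, $\sigma=1-48/\gamma$ and $\rho=\sigma^{1/(2h)}$. Consider the integer intervals
$$\Lambda_i=\{2hi,\dots,2hi+3h-1\},\qquad 0\le i<t,$$
where $t$ will be large. Consecutive intervals share $h$ points, and the others are disjoint. Index the coordinates of $R^n$ by the pairs $(i,j)$ with $j\in\Lambda_i$, and call $j$ the *position*.

Let $P$ exchange $(i,j)$ and $(i+1,j)$ whenever both exist, and fix the other coordinates. Define
$$(Ax)_{i,j}=\tfrac12(x_{i,j}-\rho x_{i,j-1})\qquad(j-1,j\in\Lambda_i).$$
Let $B=e$ be the unit vector with index $(0,0)$, and let $C=0$. Then $Pe=e$ and $\|A\|_2\le1$. Forward substitution in each interval gives a right inverse of $A$ whose absolute row and column sums are at most $6h$. Hence $\|A^+\|_2\le6h$.

Let $v_{i,j}=\rho^j$. The vectors in $\ker A$ have entries $c_i\rho^j$, and those fixed by $P$ are the multiples of $v$.

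**Admissibility.** Let $X\in S$ and $x=Xe$, so that $Px=x$. Let $w=(c_i\rho^j)$ be the orthogonal projection of $x$ onto $\ker A$, and put $\delta=\|x-w\|=\|A_oXB_o\|$. Set $u_i=(c_i-c_0)\sigma^i$ and $\omega=\sum_{j=0}^{h-1}\rho^{2j}$. Then
$$2\omega\sum_i(u_{i+1}-\sigma u_i)^2=\|w-Pw\|^2\le4\delta^2.$$
Since $u_0=0$, summing the geometric series gives $\sum_iu_i^2\le(1-\sigma)^{-2}\sum_i(u_{i+1}-\sigma u_i)^2$. Consequently
$$\|w-c_0v\|^2\le3\omega\sum_iu_i^2\le6\delta^2/(1-\sigma)^2.$$
The matrix $X-(x-c_0v)e^T$ belongs to $N$. Therefore
$$d(X)\le\|x-c_0v\|\le4\delta/(1-\sigma)=\gamma\delta/12.$$
Thus $\gamma_0\le\gamma/12$, and $(\alpha,\beta,\gamma)$ is admissible by Lemma 3.1(ii).

**The solution.** Let $i_0=\lceil\gamma/48\rceil$. Let $x_0$ agree with $v$ at the positions $j<2hi_0$ and vanish elsewhere, and take $X_0=x_0e^T$. Then $\hat X=\tau ve^T$ with $\tau=\|x_0\|^2/\|v\|^2$, and $\|X_0-\hat X\|\le\|v\|$.

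Let $\nu(J)$ be the squared norm of the part of $v$ at positions $j\ge J$. Each position occurs once or twice. Hence $\nu(J)\le2\rho^{2J}/(1-\rho^2)$, and for sufficiently large $t$,
$$\nu(J)\ge\tfrac34\,\rho^{2J}/(1-\rho^2)\quad\text{for all }J\ge0\text{ with }\rho^J>4\varepsilon.$$
It follows that $1-\tau\le\frac83\sigma^{2i_0}\le\frac83\exp(-2)<\frac12$. If a vector $y$ vanishes at all positions $j\ge J$, and $\rho^J>4\varepsilon$, then
$$\|ye^T-\hat X\|\ge\tfrac12\sqrt{\nu(J)}\ge\tfrac14\rho^J\|v\|>\varepsilon\|X_0-\hat X\|.\tag{14}$$

**The counts.** Every matrix produced by a span method has the form $y$ or $ye^T$, and a right product leaves $y$ unchanged. A left product increases the largest position in the support of $y$ by at most 1, and does not increase the largest interval index. A projection increases the largest interval index by at most 1, and does not increase the largest position.

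If $k$ left products and $k'$ projections are used, the output therefore vanishes from position $2hi_0+k$ on, and also from position $2h(i_0+k'+1)$ on. We have $\sigma\ge1/2$ and $\sigma\ge\exp(-96/\gamma)$, so $\sigma^{i_0+1}\ge\exp(-2)/4>1/30$. By (14), accuracy (11) requires
$$\rho^k\le120\varepsilon,\qquad\sigma^{k'}\le120\varepsilon.$$
Since $-\ln\sigma\le96/\gamma$ and $-\ln\rho\le48/(\gamma h)\le96/\alpha$, we obtain $k\ge\alpha L_0$ and $k'\ge\gamma L_0$.

For the right products, interchange $\alpha$ and $\beta$ and transpose the equation. □

For $\varepsilon\le\gamma^{-2}$, these bounds agree with Theorem 3.1 up to absolute constants.

The second example shows that polynomial preconditioning by $AA^T$ and $B^TB$ cannot replace the lifting. Write $\mathcal MX=AXB$ on $S$. For a polynomial $f$ in two variables, let $\mathcal P$ be $f$ evaluated at left multiplication by $AA^T$ and right multiplication by $B^TB$. Starting from zero, $k$ steps of a Krylov method preconditioned by $\mathcal P$ produce a matrix in
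$$\mathcal M^*\,\mathrm{span}\{(\mathcal P\mathcal M\mathcal M^*)^j\mathcal PC:\ 0\le j<k\}.\tag{15}$$
The choice $f=1$ includes the algorithm of [1] and LSQR.

**Theorem 5.2** *Let $\mu\ge3$ and $0<\varepsilon<1$. Let $f$ have total degree $d$ and be positive on $[\mu^{-2},1]^2$. Put*
$$K_0=\max\Big\{\frac\mu{\sqrt2},\ \frac{\mu^2}{3(d+2)^2}\Big\}.$$
*For each positive integer $k<\frac14K_0\ln(1/\varepsilon)$ there is a generalized centro-symmetric problem, satisfying (12) with $a=b=\sqrt2\,\mu$, for which every $X$ in (15) has $\|X-X^*\|>\varepsilon\|X^*\|$.*

*Proof* For numbers $\xi_i,\eta_i\in[\mu^{-2},1]$, take
$$P=\mathrm{diag}(I,-I),\qquad A=B^T=\tfrac1{\sqrt2}\big(\mathrm{diag}(\sqrt{\xi_i}),\ \mathrm{diag}(\sqrt{\eta_i})\big).$$
Then (12) holds, and $\mathcal P\mathcal M\mathcal M^*$ multiplies the $(i,j)$ entry of a matrix by
$$\lambda=\tfrac14(\xi_i\xi_j+\eta_i\eta_j)\,f\Big(\frac{\xi_i+\eta_i}2,\frac{\xi_j+\eta_j}2\Big).$$
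As the four numbers vary, $\lambda$ fills an interval $[\lambda_-,\lambda_+]$ with $\lambda_->0$. Put $K=\sqrt{\lambda_+/\lambda_-}$. We claim that $K\ge K_0$.

Fix $(\xi_i,\eta_i)=(1,\mu^{-2})$, and compare $(\xi_j,\eta_j)=(1,\mu^{-2})$ with $(\mu^{-2},1)$. The value of $f$ is the same in both cases, so $K^2\ge\mu^2/2$.

For the other bound we may assume $d+2\le\mu$. Taking all four numbers equal to $x$ gives $\lambda=x^2f(x,x)/2$. Hence $0<f(x,x)\le2\lambda_+(d+2)^4$ on $[(d+2)^{-2},1]$. Chebyshev's bound for the growth of a polynomial outside an interval gives
$$f(\mu^{-2},\mu^{-2})\le2\lambda_+(d+2)^4\Big(\frac{d+3}{d+1}\Big)^d\le18\lambda_+(d+2)^4.$$
Thus $\lambda_-\le9\lambda_+(d+2)^4\mu^{-4}$, and the claim follows.

The rest is the standard sharpness argument for the conjugate gradient bound [6]. Let $\lambda_0,\dots,\lambda_k$ be the extremal points of $T_k$ transferred to $[\lambda_-,\lambda_+]$, and let $l_0,\dots,l_k$ be their Lagrange polynomials. Then
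$$\Sigma:=\sum_i|l_i(0)|=T_k\Big(\frac{K^2+1}{K^2-1}\Big)\le\Big(\frac{K+1}{K-1}\Big)^k\le\exp(4k/K),$$
because $K\ge2$. Choose $2k+2$ pairs $(\xi_i,\eta_i)$ so that $\lambda_0,\dots,\lambda_k$ occur at $k+1$ entries, and let $C$ be supported on these entries.

For $X$ in (15), we have $\|X-X^*\|^2=\sum_i\omega_i\,\pi(\lambda_i)^2$ for a polynomial $\pi$ of degree at most $k$ with $\pi(0)=1$. The weights $\omega_i\ge0$ have sum $\|X^*\|^2$ and can be prescribed through $C$. Take $\omega_i=|l_i(0)|/\Sigma$. Then $\|X^*\|=1$, and
$$\|X-X^*\|\ge\sum_i\omega_i|\pi(\lambda_i)|\ge\frac{|\pi(0)|}{\Sigma}>\varepsilon.\qquad\square$$

On this class, the algorithm of [1] needs at least a constant times $\mu^2\ln(1/\varepsilon)$ products in the worst case. If $\mathcal P$ is charged $2d$ products, a preconditioned step costs $2(d+2)$. Since $(d+2)K_0\ge\mu^{3/2}/3$, every fixed $f$ as in the theorem needs at least $\frac16\mu^{3/2}\ln(1/\varepsilon)$ products. Algorithm 2.1 needs $O(\mu\ln(\mu/\varepsilon))$.

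Theorem 5.2 does not cover the two-term ADI method mentioned in Section 1, which uses $AP_1A^T$ and $AP_2A^T$ separately.

## 6 Conclusions

Algorithm 2.1 solves $AXB=C$ over an arbitrary subspace. Like the method of [1], it has short recurrences, terminates finitely in exact arithmetic, decides consistency, and yields the least-norm and the nearest solution. Given an admissible triple, the costs due to the left coefficient, the right coefficient and the structure add. For $\gamma\ge96$ and $\varepsilon\le\gamma^{-2}$, each has the optimal worst-case order among span methods. For positive definite multiterm equations with common spectral bounds and a fixed number of terms, the factor $ab$ of the conjugate gradient method becomes $a+b$.

The constants have not been optimized, the auxiliary matrices are in general dense, and no numerical experiments are reported. We leave open whether the factor $\ell^{5/2}$ in Theorem 4.1 can be reduced to $\ell$, and whether its bound persists when the terms of (13) carry arbitrary positive weights.
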